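# A Hölder barrier for continuous characterizations of robust optimal solutions in uncertain convex programs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For convex programs on a reflexive Banach space whose perturbation function is concave in an uncertain parameter, Sisarat, Wangkeeree and Lee characterized robust optimality by a sequence of scenarios, nearby points and exact subgradients. We ask when this sequence can be replaced by a curve, and how regular the curve can be. Suppose that the convex uncertainty set is closed, or that the dependence on the parameter is upper semicontinuous. Then, whenever $\beta+\gamma<1$, there is a curve whose points are $\beta$-Hölder and whose stationarity residual is $\gamma$-Hölder up to the limit. If the decision and perturbation spaces are Hilbert spaces, $\beta=\gamma=1/2$ is attained. A single problem on $\ell^2$ excludes every pair with $\beta+\gamma>1$, and a problem in one variable excludes $\min\{\beta,\gamma\}>1/2$. Without upper semicontinuity, a continuous curve exists for all data if and only if every countable subset of the uncertainty set lies in the face generated by one point.

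2020 *Mathematics Subject Classification.* 90C25, 90C46, 90C17, 49J52.

*Key words and phrases.* Robust convex optimization, sequential optimality conditions, subdifferential, Hölder curve, face of a convex set.

## 1. Introduction

Robust optimization [1, 2] guards against uncertain data by minimizing the worst case over an uncertainty set. In perturbation form, an uncertain convex program is written as

$$(UP_\phi)\qquad \inf_{x\in X}\phi_u(x,0),$$

where the scenario $u$ ranges over a set $\mathcal U$. Its robust counterpart is

$$(RP_\phi)\qquad \inf_{x\in X}\sup_{u\in\mathcal U}\phi_u(x,0).$$

A minimizer of $(RP_\phi)$ with finite value is called a *robust optimal solution*. We work under the following hypothesis.

**(H)** $X$ is a reflexive Banach space, $Y$ is a Banach space, and $\mathcal U$ is a nonempty convex subset of a Banach space. Each $\phi_u:X\times Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $\phi_{(1-s)u+sv}\ge(1-s)\phi_u+s\phi_v$ for $u,v\in\mathcal U$ and $0<s<1$.

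When no constraint qualification holds, multipliers may fail to exist, but optimality can still be expressed through subgradients at nearby points. This was developed by Thibault [15], Jeyakumar, Lee and Dinh [11], and Boţ, Csetnek and Wanka [5]; see [7] for related formulas for suprema. Sisarat, Wangkeeree and Lee [14, Theorem 3.3] treated $(UP_\phi)$ under (H) alone, assuming neither compactness of $\mathcal U$ nor upper semicontinuity in $u$. They proved that a point $a$ with $\alpha:=\sup_u\phi_u(a,0)<+\infty$ is a robust optimal solution if and only if there are $u_n\in\mathcal U$ and $(x_n^*,y_n^*)\in\partial\phi_{u_n}(x_n,y_n)$ such that, in norm,

$$x_n\to a,\quad y_n\to0,\quad x_n^*\to0,\quad \phi_{u_n}(x_n,y_n)-\langle y_n^*,y_n\rangle\to\alpha. \tag{1.1}$$

The speed of convergence in (1.1) has no meaning, since one may pass to a subsequence. Continuation methods, however, move along curves, and a curve cannot skip what lies between two terms. This suggests the following strengthening.

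A *certificate curve* for $a$ is a norm continuous map $t\mapsto(u_t,x_t,y_t,x_t^*,y_t^*)$ on $(0,1]$, with $u_t\in\mathcal U$ and $(x_t^*,y_t^*)\in\partial\phi_{u_t}(x_t,y_t)$, for which the limits (1.1) hold as $t\downarrow0$. For $\beta,\gamma\in(0,1]$, the curve is *of class* $(\beta,\gamma)$ if there is $L$ such that

$$\|(x_t,y_t)-(x_{t'},y_{t'})\|\le L|t-t'|^\beta,\qquad \|x_t^*-x_{t'}^*\|\le L|t-t'|^\gamma$$

for all $t,t'\in(0,1]$. No such bound is imposed on $u_t$ or $y_t^*$, which may have to diverge. The parametrization is free, so the exponents measure how much the point and the residual $x_t^*$ must oscillate on their way to the limit.

The closest earlier work we know is of two kinds. Torralba [16] showed that a Tikhonov path can have infinite length, and Bolte and Pauwels [3] gave smooth planar examples of this and of nonconvergent central paths. Those results concern one prescribed path and do not exclude a better one. On the positive side, Minty's theorem [12] gives Lipschitz arcs in the graph of a subdifferential on a Hilbert space. De Bernardi and Veselý [8, 9, 17] obtained connectedness results for support points and subdifferentials in Banach spaces. These concern a fixed set or function, and give no modulus along an approach on which the multipliers diverge.

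Our aim is to bound the regularity of *every* certificate curve, and to construct curves that match the bound. Say that $\mathcal U$ has *property* (F) if each countable subset of $\mathcal U$ lies in the face generated by a single point. Closed, open and finite-dimensional convex sets have this property. Under (H) we prove the following.

- If $\mathcal U$ has (F), or if $\phi_u$ is upper semicontinuous in $u$ along segments, every robust optimal solution has a certificate curve of class $(\beta,\gamma)$ whenever $\beta+\gamma<1$. If, in addition, $X$ and $Y$ are Hilbert spaces, it has one of class $(1/2,1/2)$.
- There is a problem with $X=\ell^2$ that has no certificate curve of class $(\beta,\gamma)$ for any $\beta+\gamma>1$. There is one with $X=\mathbb R$ that has none for $\min\{\beta,\gamma\}>1/2$. Both have $\mathcal U=[1,\infty)$ and depend continuously on $u$. Both also have versions without uncertainty.
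- If $\mathcal U$ lacks (F), some problem with this uncertainty set and $X=\mathbb R$ has a robust optimal solution with no certificate curve at all.

We do not settle the rest of the line $\beta+\gamma=1$, nor the full range of exponents for finite-dimensional $X$.

Section 2 fixes notation and recalls the results we use. Section 3 constructs certificate curves. Section 4 proves the lower bounds and the necessity of (F).

## 2. Preliminaries

All spaces are real, and products carry the norm $\|(p,q)\|=(\|p\|^2+\|q\|^2)^{1/2}$. For a Banach space $E$, let $\Gamma(E)$ be the set of proper lower semicontinuous convex functions on $E$. For $f\in\Gamma(E)$ and $P=(p,p^*)\in E\times E^*$, put

$$\pi(P)=\langle p^*,p\rangle,\qquad h_f(P)=f(p)+f^*(p^*)-\pi(P).$$

Then $|\pi(P)|\le\frac12\|P\|^2$. The function $h_f$ is nonnegative and norm lower semicontinuous, and $h_f(P)\le\varepsilon$ means $p^*\in\partial_\varepsilon f(p)$. Hence $\operatorname{gph}\partial f=\{h_f=0\}$ is closed. It is also monotone: $\pi(P-Q)\ge0$ for any two of its points.

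For $\varepsilon>0$, $0<\theta<1$ and $\tilde f=\varepsilon^{-1}f(\varepsilon^\theta\,\cdot)$, we have

$$(p,p^*)\in\operatorname{gph}\partial f\iff(\varepsilon^{-\theta}p,\ \varepsilon^{\theta-1}p^*)\in\operatorname{gph}\partial\tilde f. \tag{2.1}$$

Fenchel's duality theorem (see [18]) states that $\inf(f+k)=-\min_{q^*}\{f^*(q^*)+k^*(-q^*)\}$ when $k$ is finite, continuous and convex. Taking $k(q)=\frac\lambda2\|q-p\|^2-\langle p^*,q\rangle$ with $\lambda>0$ gives

$$\inf_q\Big\{f(q)-\langle p^*,q\rangle+\tfrac\lambda2\|q-p\|^2\Big\}+\inf_{q^*}\Big\{f^*(q^*)-\langle q^*,p\rangle+\tfrac1{2\lambda}\|q^*-p^*\|^2\Big\}=-\langle p^*,p\rangle. \tag{2.2}$$

For $u,v\in\mathcal U$, write $v\preceq u$ if $u+\delta(u-v)\in\mathcal U$ for all small $\delta>0$. Equivalently, $u=\lambda v+(1-\lambda)w$ for some $\lambda\in(0,1)$ and $w\in\mathcal U$. The set $\{v:v\preceq u\}$ is the face generated by $u$ [10, Corollary 2.6]. Thus property (F) reads:

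**(F)** For every sequence $(v_n)$ in $\mathcal U$ there is $u\in\mathcal U$ with $v_n\preceq u$ for all $n$.

**Lemma 2.1.** *Let $\mathcal U$ be a nonempty convex subset of a Banach space.*

(i) *The set $\{v:v\preceq u\}$ is convex and contains $u$.*

(ii) *If $v\preceq u$, $w\in\mathcal U$ and $0\le s<1$, then $v\preceq(1-s)u+sw$. In particular, $\preceq$ is transitive.*

(iii) *If $\mathcal U$ is closed, open or finite-dimensional, it has* (F).

*Proof.* Assertion (i) follows from the first description of $\preceq$, and (ii) from the second. If $\mathcal U$ is open or finite-dimensional, any relative interior point serves in (F). If $\mathcal U$ is closed, choose $\lambda_n>0$ with $\sum\lambda_n=1$ and $\sum\lambda_n\|v_n\|<\infty$, and put $u=\sum\lambda_nv_n$. Both $u$ and $(u-\lambda_nv_n)/(1-\lambda_n)$ are limits of convex combinations of points of $\mathcal U$. Hence $v_n\preceq u$. □

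We shall use two published theorems.

**Theorem 2.1.** [14, Theorem 3.2] *Assume* (H), *and let $a$ be a robust optimal solution with value $\alpha$. Then there are $u_n\in\mathcal U$, $\varepsilon_n\ge0$ and $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi_{u_n}(a,0)$ with $\|x_n^*\|\to0$, $\varepsilon_n\to0$ and $\phi_{u_n}(a,0)\to\alpha$.*

**Theorem 2.2.** [6, Brøndsted–Rockafellar] *Let $f\in\Gamma(E)$, $\varepsilon,\lambda>0$ and $p^*\in\partial_\varepsilon f(p)$. Then there is $(q,q^*)\in\operatorname{gph}\partial f$ with $\|q-p\|\le\lambda$ and $\|q^*-p^*\|\le\varepsilon/\lambda$.*

## 3. Continuous optimality conditions for robust optimal solutions

In this section $C$ denotes a constant that depends only on the exponents and may change from line to line. We first need an auxiliary way to join two points while the scenario stays fixed. In a Hilbert space, Minty's theorem gives the next lemma even with $\kappa=1$.

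**Lemma 3.1.** *Let $f\in\Gamma(E)$, $0<\kappa<1$ and $P_0,P_1\in\operatorname{gph}\partial f$. There is a curve $P:[0,1]\to\operatorname{gph}\partial f$ from $P_0$ to $P_1$ with*

$$\|P(t)-P(t')\|\le C\|P_1-P_0\|\,|t-t'|^\kappa.$$

*Proof.* For every $M\in E\times E^*$,

$$\inf\big\{\pi(W)+\tfrac12\|W\|^2:\ M+W\in\operatorname{gph}\partial f\big\}=0. \tag{3.1}$$

This is the quasidensity of $\partial f$ in the sense of Simons [13], and we recall why it holds. By (2.2) with $\lambda=1$, the sum of the nonnegative functions $h_f(M+W)$ and $\pi(W)+\frac12\|W\|^2$ has infimum zero. A minimizing sequence is bounded, since $f$ and $f^*$ have continuous affine minorants. Theorem 2.2 moves the points $M+W$ into the graph by distances tending to zero, which proves (3.1).

Let $D=\|P_1-P_0\|$, which we may assume positive. Put $P(0)=P_0$ and $P(1)=P_1$, and define $P$ at dyadic points by midpoint displacement. For a dyadic interval $I=[t,t']$ of length $2^{-k}$, let $\Delta_I=P(t')-P(t)$ and use (3.1) to choose

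$$P\big(\tfrac{t+t'}2\big)=\tfrac12\big(P(t)+P(t')\big)+W_I\in\operatorname{gph}\partial f,\qquad \pi(W_I)+\tfrac12\|W_I\|^2\le8^{-k-1}D^2.$$

Put $T_k=\sum_{|I|=2^{-k}}\pi(\Delta_I)$. Then $T_k\ge0$ by monotonicity, and $T_0\le D^2/2$. The two halves of $I$ have increments $\frac12\Delta_I\pm W_I$, whose $\pi$-values add up to $\frac12\pi(\Delta_I)+2\pi(W_I)$. Therefore

$$2^{k+1}\Big(T_{k+1}+\sum_{|I|=2^{-k}}\|W_I\|^2\Big)\le2^kT_k+2^{-k-1}D^2.$$

By induction the right side is at most $\frac32D^2$. Hence $\sum_{|I|=2^{-k}}\|W_I\|^2\le2^{-k}D^2$.

Let $L_k$ be the piecewise affine interpolant of $P$ at the points $i2^{-k}$, and let $H_k=L_{k+1}-L_k$. Then $\sup\|H_k\|\le2^{-k/2}D$. By the Cauchy–Schwarz inequality, $H_k$ has length at most $2D$. Thus $P=L_0+\sum_kH_k$ is continuous and takes values in the closed set $\operatorname{gph}\partial f$.

Let $l_k(t)$ be the length of $H_k$ on $[0,t]$. Put $\eta=(1-\kappa)/4$ and

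$$\sigma(t)=t+D^{-1}\sum_k2^{-\eta k}l_k(t).$$

This function is continuous and strictly increasing, and $\sigma(1)\le C$. If $t<t'$ and $d=\sigma(t')-\sigma(t)$, then

$$\|H_k(t')-H_k(t)\|\le D\min\{2^{\eta k}d,\ 2^{1-k/2}\}\le2D\,2^{-\eta k}d^\kappa.$$

Also $\|L_0(t')-L_0(t)\|\le Dd^\kappa$. Summing over $k$ and using $\sigma/\sigma(1)$ as the parameter completes the proof. □

We now let the function vary. Call a family $(f_s)_{s\in[0,1]}$ in $\Gamma(E)$ *normalized* if $f_s\ge0$, $f_s(0)\le1$, and $s\mapsto f_s(p)$ is concave and upper semicontinuous for each $p$. Concavity and nonnegativity give

$$f_s\ge\frac{1-s}{1-r}f_r\quad(0\le r<s<1),\qquad f_r\ge\frac rsf_s\quad(0<r<s\le1). \tag{3.2}$$

The following lemma is the main step.

**Lemma 3.2.** *Let $\beta,\gamma>0$ with $\beta+\gamma<1$, and let $(f_s)$ be normalized. Let $P_i\in\operatorname{gph}\partial f_i$ with $\|P_i\|\le2$ for $i=0,1$. Then there is a curve $t\mapsto(s(t),p(t),p^*(t))$ on $[0,1]$ from $(0,P_0)$ to $(1,P_1)$ such that $p^*(t)\in\partial f_{s(t)}(p(t))$ and*

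$$|s(t)-s(t')|\le C|t-t'|^{\beta+\gamma},\quad \|p(t)-p(t')\|\le C|t-t'|^\beta,\quad \|p^*(t)-p^*(t')\|\le C|t-t'|^\gamma. \tag{3.3}$$

*Proof.* Put $\kappa=\beta+\gamma$ and $\theta=\beta/\kappa$.

*Step 1: an increasing family.* For $0\le s\le\frac12$, let $g_s=f_s/(1-s)+s$. By (3.2),

$$g_r+(s-r)\le g_s\quad(r\le s),\qquad g_r\ge\frac{r(1-s)}{s(1-r)}\,g_s\quad(0<r<s). \tag{3.4}$$

For an interval $I=[s,s']\subseteq[0,\frac12]$, possibly a single point, and a pair $P=(p,p^*)$, define the *defect*

$$\delta(I,P)=g_{s'}(p)+g_s^*(p^*)-\langle p^*,p\rangle.$$

By (3.4), the defect does not increase when $I$ shrinks, and

$$|I|\le\delta(I,P),\qquad h_{g_r}(P)\le\delta(I,P)\quad(r\in I). \tag{3.5}$$

Moreover $\delta([0,\frac12],(0,0))\le\frac52$.

*Step 2: halving the defect.* Suppose that $\delta:=\delta(I,P)<\varepsilon$. We claim that $I$ splits into $[s,r]$ and $[r,s']$, each carrying a pair $(q,q^*)$ of defect less than $\varepsilon/2$ with

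$$\|q-p\|\le\varepsilon^\theta,\qquad\|q^*-p^*\|\le\varepsilon^{1-\theta}. \tag{3.6}$$

Let $\lambda=\varepsilon^{1-2\theta}$. For $r\in I$, set

$$A(r)=\inf_q\Big\{\delta\big([s,r],(q,p^*)\big)+\tfrac\lambda2\|q-p\|^2\Big\},$$

$$B(r)=\inf_{q^*}\Big\{\delta\big([r,s'],(p,q^*)\big)+\tfrac1{2\lambda}\|q^*-p^*\|^2\Big\}.$$

Identity (2.2), applied to $g_r$, gives $A(r)+B(r)=\delta$.

The function $A$ is nondecreasing. As an infimum of upper semicontinuous functions, it is therefore right continuous. For fixed $r$, the function

$$\mu\mapsto\inf_q\big\{\mu g_r(q)-\langle p^*,q\rangle+\tfrac\lambda2\|q-p\|^2\big\}$$

is finite and concave on $(0,\infty)$, hence continuous at $\mu=1$. Together with the second inequality in (3.4), this shows that $A$ is also left continuous.

Defects are nonnegative. So if $A(r)<\varepsilon/2$, there is a pair $(q,p^*)$ satisfying (3.6) whose defect on $[s,r]$ is less than $\varepsilon/2$. Likewise, $B(r)<\varepsilon/2$ provides such a pair $(p,q^*)$ on $[r,s']$.

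If $A(r)=\delta/2$ for some $r\in I$, the claim follows. Otherwise, by continuity, $A(s')<\delta/2$ or $B(s)<\delta/2$. Then one pair works on all of $I$, and we assign it to both halves of $I$.

*Step 3: the curve for $(g_s)$.* Let $\varepsilon_k=4\cdot2^{-k}$. Start from $([0,\frac12],(0,0))$ and apply Step 2 repeatedly, labelling left parts by $0$ and right parts by $1$. Each binary word of length $k$ receives an interval and a pair with defect less than $\varepsilon_k$.

Along an infinite word $\xi$, the intervals shrink to a point $s_\xi$ by (3.5), and the pairs converge to some $P_\xi=(p_\xi,p_\xi^*)$ by (3.6). We have $\|P_\xi\|\le C$. By (3.5) and lower semicontinuity, $P_\xi\in\operatorname{gph}\partial g_{s_\xi}$. If $\xi$ and $\xi'$ share their first $k$ letters, then

$$|s_\xi-s_{\xi'}|\le\varepsilon_k,\qquad\|p_\xi-p_{\xi'}\|\le C\varepsilon_k^\theta,\qquad\|p_\xi^*-p_{\xi'}^*\|\le C\varepsilon_k^{1-\theta}. \tag{3.7}$$

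Put $\rho=2^{-1/\kappa}$, so that $\rho<\frac12$. Let $K\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $\rho$. The gap removed from an interval of generation $k$ has length $d_k=(1-2\rho)\rho^k$, and $\varepsilon_k\le Cd_k^\kappa$.

At the point of $K$ with address $\xi$, give the curve the value $(s_\xi,P_\xi)$. Two points whose addresses share exactly $k$ initial letters are at least $d_k$ apart. Hence (3.7) gives (3.3) on $K$.

The ends of a gap of length $d_k$ have addresses $w011\ldots$ and $w100\ldots$, where $w$ has length $k$. Both have the same $s$-coordinate, namely the point $r$ at which the interval of $w$ was split. Keep $s=r$ on the gap, and join the two pairs in $\operatorname{gph}\partial g_r$ by Lemma 3.1, applied after the scaling (2.1) with $\varepsilon=\varepsilon_k$. By (3.7), on the closed gap,

$$\|p(t)-p(t')\|\le C\varepsilon_k^\theta\big(|t-t'|/d_k\big)^\kappa\le C|t-t'|^\beta.$$

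In the same way $\|p^*(t)-p^*(t')\|\le C|t-t'|^\gamma$ there.

Any subinterval of $[0,1]$ consists of at most three pieces, each lying in a closed gap or having both ends in $K$. So (3.3) holds on $[0,1]$. The curve starts at $s=0$ and ends at $s=\frac12$.

*Step 4: return to $(f_s)$.* Since $\partial f_s=(1-s)\partial g_s$, we multiply $p^*(t)$ by $1-s(t)$. This preserves (3.3), because $p^*(t)$ is bounded by $C$. The same construction for $(f_{1-s})$ gives a curve between $s=\frac12$ and $s=1$. All endpoints have norm at most $C$. Lemma 3.1 supplies the three missing links, at $s=0$, $\frac12$ and $1$. Concatenating the five curves proves the lemma. □

In Hilbert spaces the critical exponents are reached by proximal points. The argument uses the classical stability of minimizers under quadratic growth (see [4]).

**Lemma 3.3.** *Let $E$ be a Hilbert space and let $(f_s)$ be normalized. Let $p_s$ minimize $f_s+\frac12\|\cdot\|^2$. Then $\|p_s\|^2\le2$ and $-p_s\in\partial f_s(p_s)$. The curve $s\mapsto(s,p_s,-p_s)$ has a parametrization on $[0,1]$ satisfying* (3.3) *with $\beta=\gamma=\frac12$.*

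*Proof.* The minimum value $m(s)$ lies in $[0,1]$, which bounds $p_s$. The inclusion is the optimality condition for $p_s$. The function $m$ is concave and upper semicontinuous on $[0,1]$, hence continuous. For $0\le r<s\le\frac12$, strong convexity and (3.2) give

$$m(s)\ge\frac{1-s}{1-r}\Big(m(r)+\tfrac12\|p_s-p_r\|^2\Big).$$

Thus $\omega(s)=s+m(s)/(1-s)$ satisfies

$$(s-r)+\tfrac12\|p_s-p_r\|^2\le\omega(s)-\omega(r).$$

On $[0,\frac12]$, the function $\omega$ is continuous and strictly increasing, with values in $[0,\frac52]$. Use it as the parameter after an affine rescaling. Treat $[\frac12,1]$ by symmetry and concatenate. □

We can now pass from sequences to curves.

**Theorem 3.1.** *Assume* (H). *Suppose that $\mathcal U$ has* (F), *or that $u\mapsto\phi_u(x,y)$ is upper semicontinuous on every segment in $\mathcal U$ for each $(x,y)$. Let $\beta,\gamma>0$ with $\beta+\gamma<1$. For $a\in X$ with $\alpha=\sup_u\phi_u(a,0)<+\infty$, the following are equivalent:*

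(i) *$a$ is a robust optimal solution of $(UP_\phi)$;*

(ii) *$a$ has a certificate curve of class $(\beta,\gamma)$;*

(iii) *$a$ has a certificate curve.*

*If $X$ and $Y$ are Hilbert spaces, the same holds for $\beta=\gamma=\frac12$.*

*Proof.* [(i)⇒(ii)]. Write $E=X\times Y$, $\bar p=(a,0)$ and $\theta=\beta/(\beta+\gamma)$. Theorem 2.1 gives $u_n\in\mathcal U$, $p_n^*=(x_n^*,y_n^*)$ and $\varepsilon_n\to0$ such that

$$\phi_{u_n}(q)\ge\alpha+\langle p_n^*,q-\bar p\rangle-\varepsilon_n\quad(q\in E),\qquad\|x_n^*\|\le\varepsilon_n. \tag{3.8}$$

Suppose first that $\mathcal U$ has (F). Choose $\bar u$ with $u_n\preceq\bar u$ for all $n$, and choose $\bar p^*\in\operatorname{dom}\phi_{\bar u}^*$. Replace $(u_n,p_n^*)$ by

$$\tfrac n{n+1}(u_n,p_n^*)+\tfrac1{n+1}(\bar u,\bar p^*).$$

By concavity, (3.8) persists with new errors $\varepsilon_n\to0$. By Lemma 2.1, we now have $u_n\preceq\bar u\preceq u_m$ for all $n,m$. So each segment $[u_n,u_m]$ extends in $\mathcal U$ beyond both ends. On an open interval, a concave function with values in $\mathbb R\cup\{+\infty\}$ is either identically $+\infty$, or finite and continuous.

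Under either hypothesis, therefore, $u\mapsto\phi_u(q)$ is upper semicontinuous on every $[u_n,u_m]$. Passing to a subsequence, we may take $\varepsilon_n=2^{-n}$ in (3.8).

Since $\phi_{u_n}(\bar p)\le\alpha$, we have $p_n^*\in\partial_{\varepsilon_n}\phi_{u_n}(\bar p)$. Theorem 2.2 gives $(q_n,q_n^*)\in\operatorname{gph}\partial\phi_{u_n}$ with

$$\|q_n-\bar p\|\le\varepsilon_n^\theta,\qquad\|q_n^*-p_n^*\|\le\varepsilon_n^{1-\theta}.$$

Fix $n\ge1$ and write $\varepsilon=\varepsilon_n$. Put $u(s)=(1-s)u_n+su_{n+1}$ and $v^*(s)=(1-s)p_n^*+sp_{n+1}^*$, and define

$$f_s(p)=1+\varepsilon^{-1}\big[\phi_{u(s)}(\bar p+\varepsilon^\theta p)-\alpha-\varepsilon^\theta\langle v^*(s),p\rangle\big].$$

This family is normalized, by (3.8) and concavity. Under the substitution

$$q=\bar p+\varepsilon^\theta p,\qquad q^*=v^*(s)+\varepsilon^{1-\theta}p^*, \tag{3.9}$$

the inclusion $p^*\in\partial f_s(p)$ becomes $q^*\in\partial\phi_{u(s)}(q)$. Lemma 3.2 therefore joins $(u_n,q_n,q_n^*)$ to $(u_{n+1},q_{n+1},q_{n+1}^*)$, with $\|p\|,\|p^*\|\le C$ along the way.

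In the Hilbert case with $\beta=\gamma=\frac12$, use Lemma 3.3 instead. The junction $q_n$ is then the minimizer of $\phi_{u_n}(q)-\langle p_n^*,q\rangle+\frac12\|q-\bar p\|^2$, and $q_n^*=p_n^*-(q_n-\bar p)$. These do not depend on $\varepsilon$, so consecutive pieces again match.

Run the $n$th piece as $t$ decreases from $2^{1-n}$ to $2^{-n}$, and write $q=(x_t,y_t)$ and $q^*=(x_t^*,y_t^*)$. This defines a continuous curve on $(0,1]$. By (3.8) and (3.9),

$$\|(x_t,y_t)-\bar p\|\le Ct^\theta,\qquad\|x_t^*\|\le Ct^{1-\theta}. \tag{3.10}$$

Furthermore,

$$\phi_{u_t}(x_t,y_t)-\langle y_t^*,y_t\rangle-\alpha=\varepsilon\big[f_s(p)-\langle p^*,p\rangle-1\big]+\langle x_t^*,x_t-a\rangle.$$

Since $-C\le f_s(p)-\langle p^*,p\rangle\le f_s(0)\le1$, this expression is $O(t)$. Thus we have a certificate curve.

It remains to check its class. Note that $\theta\ge\beta$ and $1-\theta\ge\gamma$. For $t,t'$ in the $n$th interval, put $\tau=|t-t'|/\varepsilon\le1$. By (3.3),

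$$\|(x_t,y_t)-(x_{t'},y_{t'})\|\le C\varepsilon^\theta\tau^\beta\le C|t-t'|^\beta,$$

$$\|x_t^*-x_{t'}^*\|\le C\varepsilon\tau^{\beta+\gamma}+C\varepsilon^{1-\theta}\tau^\gamma\le C|t-t'|^\gamma.$$

If $t'/2\le t<t'$, the two times lie in the same or adjacent intervals, and these estimates extend by the triangle inequality. If $t<t'/2$, they follow from (3.10), because $t'\le2|t-t'|$.

[(ii)⇒(iii)] is immediate.

[(iii)⇒(i)]. For every $x\in X$, the subgradient inequality gives

$$\sup_u\phi_u(x,0)\ge\phi_{u_t}(x_t,y_t)-\langle y_t^*,y_t\rangle+\langle x_t^*,x-x_t\rangle.$$

The right side tends to $\alpha$ as $t\downarrow0$. □

**Remark 3.1.** For $\varepsilon$-subgradients there is no difficulty. Under (H) alone, the polygon $(u(s),v^*(s))$ satisfies $v^*(s)\in\partial_{\varepsilon_n}\phi_{u(s)}(a,0)$ on its $n$th side, and its $X^*$-component is Lipschitz in $t$. The obstructions below are thus the price of exact subgradients.

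## 4. Lower bounds and the role of the uncertainty set

We first show that the range of exponents in Theorem 3.1 cannot be extended beyond the line $\beta+\gamma=1$. In the examples, a ripple travels along the graph of $\phi_u$ as $u$ grows. Each period raises the function by an amount of order $e$. It forces either the point to move by about $e^\theta$ or the residual to move by about $e^{1-\theta}$.

**Theorem 4.1.** *Let $\mathcal U=[1,\infty)$ and $Y=\{0\}$. In each case below there is a family satisfying* (H), *continuous in $u$, whose unique robust optimal solution is $a=0$ and which has the stated properties.*

(a) *$X=\mathbb R$, and each $\phi_u$ is $C^\infty$ with $2\le\phi_u''\le6$. No certificate curve is of class $(\beta,\gamma)$ with $\min\{\beta,\gamma\}>\frac12$. Along every certificate curve, $(x_t,x_t^*)$ has infinite length.*

(b) *$X=\ell^2$, and no certificate curve is of class $(\beta,\gamma)$ with $\beta+\gamma>1$.*

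*Proof.* *Construction.* Let

$$\chi(\tau,z)=2\tau+\cos z-\cos(z+\tau).$$

Then $1\le\chi_\tau\le3$, $|\chi_{\tau\tau}|\le1$, $|\chi_{zz}|\le2$, and $\chi(2\pi k,z)=4\pi k$ for integers $k$. (In this section $\pi$ is the usual constant.) For $m\ge1$, put

$$e_m=4^{-m}m^{-2},\qquad S_m=2\pi\sum_{1\le i<m}4^i,\qquad R_m=4\pi\sum_{i\ge m}i^{-2}.$$

In case (a), let $\theta_m=\frac12$, $x(m)=x$ for every $m$, and $Q(x)=2x^2$. In case (b), let $(\theta_m)$ list the rationals in $(0,1)$, each infinitely often. Let $x(m)$ be the $m$th coordinate of $x$, and put

$$Q(x)=2\sum_me_m^{1-2\theta_m}x(m)^2\in[0,+\infty].$$

In both cases define

$$\phi_u(x)=Q(x)-R_m+e_m\,\chi\big(\log u-S_m,\ e_m^{-\theta_m}x(m)\big)\qquad\text{if }S_m\le\log u\le S_{m+1}. \tag{4.1}$$

At $\log u=S_{m+1}$, both applicable formulas give $Q-R_{m+1}$. So the definition is consistent and continuous in $u$.

Write $\tau=\log u-S_m$ and $z=e_m^{-\theta_m}x(m)$. The part of (4.1) that involves $x(m)$ is $e_m(2z^2+\chi(\tau,z))$, and $2z^2+\chi(\tau,z)$ has second derivative in $z$ between $2$ and $6$. Hence $\phi_u\in\Gamma(X)$, and the bounds on $\phi_u''$ in (a) hold.

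Let $x\in\operatorname{dom}Q$. On the $m$th piece,

$$\partial_u\phi_u(x)=e_m\chi_\tau/u>0,\qquad\partial_u^2\phi_u(x)=e_m(\chi_{\tau\tau}-\chi_\tau)/u^2\le0.$$

At a junction, the left derivative is at least $e_m/u$ and the right derivative is at most $3e_{m+1}/u\le e_m/u$. Thus $\phi_u(x)$ is concave and strictly increasing in $u$. Outside $\operatorname{dom}Q$ it is identically $+\infty$. So (H) holds and $\sup_u\phi_u=Q$. The unique robust optimal solution is $0$, with value $0$.

*Forced oscillation.* Take any certificate curve. We have

$$0>\phi_{u_t}(0)\ge\phi_{u_t}(x_t)-\langle x_t^*,x_t\rangle\to0,$$

so $u_t\to\infty$ as $t\downarrow0$.

Fix $m$ with $S_m>\log u_1$, where $u_1$ is the scenario at $t=1$. For $0\le j<4^{m+1}$, let $t_j$ be the largest $t$ with $\log u_t=S_m+j\pi/2$. By continuity, these times exist and strictly decrease. The $4^m$ intervals $J_i=[t_{4i+3},t_{4i}]$, $0\le i<4^m$, are therefore disjoint.

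Put $z_t=e_m^{-\theta_m}x_t(m)$ and $z_t^*=e_m^{\theta_m-1}x_t^*(m)$. Differentiating (4.1) with respect to $x(m)$ gives

$$\sin(z_t+j\pi/2)=z_t^*-4z_t+\sin z_t\qquad\text{at }t=t_j. \tag{4.2}$$

Let $\eta$ be the larger of the oscillations of $z$ and $z^*$ on $J_i$, and let $\zeta=z_{t_{4i}}$. The right side of (4.2) varies by at most $6\eta$ on $J_i$. Replacing $z_t$ by $\zeta$ changes the left side by at most $\eta$. Hence the four numbers $\pm\sin\zeta$, $\pm\cos\zeta$ lie within $8\eta$ of one another. Two of them differ by at least $\sqrt2$, so $\eta>\frac16$. Consequently, on each $J_i$,

$$\operatorname{osc}x_t\ge\tfrac16e_m^{\theta_m}\qquad\text{or}\qquad\operatorname{osc}x_t^*\ge\tfrac16e_m^{1-\theta_m}. \tag{4.3}$$

*Conclusion.* In case (a), (4.3) shows that $(x_t,x_t^*)$ has length at least $4^m\sqrt{e_m}/6=2^m/(6m)$ for all large $m$. Its length is therefore infinite.

Now suppose that the curve is of a class $(\beta,\gamma)$ excluded in the statement. Then there is $\theta$ with $1-\gamma<\theta<\beta$ and $\theta_m=\theta$ for infinitely many $m$. In case (a), take $\theta=\frac12$. Put

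$$\nu=\max\{\theta/\beta,\ (1-\theta)/\gamma\}<1.$$

For large such $m$, (4.3) forces $|J_i|\ge c\,e_m^\nu$, where $c>0$ does not depend on $i$ or $m$. Summing over $i$ gives

$$1\ge c\,4^me_m^\nu=c\,4^{m(1-\nu)}m^{-2\nu}.$$

This is false for large $m$. □

The same bounds apply to the deterministic conditions of [5], with the multiplier playing the part of the scenario. In particular, no assumption on $\mathcal U$ can remove them.

**Corollary 4.1.** *For $X=\mathbb R$ and for $X=\ell^2$, there is $\Phi\in\Gamma(X\times\mathbb R)$ with the following property. For any nonempty convex $\mathcal U$, the constant family $\Phi$ has the unique robust optimal solution $0$, and its certificate curves obey the restrictions in Theorem* 4.1(a) *and* (b), *respectively.*

*Proof.* With $\phi_u$ as in (4.1), let

$$\Phi(x,y)=\sup_{u\ge1}\{\phi_u(x)-uy\}.$$

Then $\Phi\in\Gamma(X\times\mathbb R)$ and $\Phi(\cdot,0)=Q$. For $x'\in\operatorname{dom}Q$, the Fenchel–Moreau theorem on $\mathbb R$ shows that $\inf_{y'}\{\Phi(x',y')+uy'\}$ equals $\phi_u(x')$ if $u\ge1$, and $-\infty$ otherwise.

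Let $(x^*,y^*)\in\partial\Phi(x,y)$ and put $u=-y^*$. For all $(x',y')$,

$$\Phi(x',y')+uy'\ge\Phi(x,y)+uy+\langle x^*,x'-x\rangle.$$

Taking the infimum over $y'$ yields $u\ge1$, $\Phi(x,y)-y^*y=\phi_u(x)$ and $x^*\in\partial\phi_u(x)$. So each certificate curve for $\Phi$ gives one for (4.1), with scenario $-y_t^*$ and the same $x_t$ and $x_t^*$. Theorem 4.1 now applies. □

**Remark 4.1.** The bounds can be read as step counts. Divide $(0,1]$ into intervals on each of which $(x_t,x_t^*)$ varies by at most $\delta$. For the Hilbert space curve of Theorem 3.1, $O(\delta^{-2})$ intervals suffice.

In Theorem 4.1(a), every certificate curve needs at least $c\,\delta^{-2}/\log^2(1/\delta)$ intervals for all small $\delta$. Indeed, let $m$ be the largest integer with $\sqrt{e_m}/6>\delta$. By (4.3), no interval of the division contains a whole $J_i$. So there are at least $4^m$ intervals, and $4^m$ has the stated order.

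We next identify the uncertainty sets for which upper semicontinuity can be dispensed with, as it can for sequences.

**Theorem 4.2.** *For a nonempty convex subset $\mathcal U$ of a Banach space, the following are equivalent:*

(i) *$\mathcal U$ has* (F);

(ii) *for all data satisfying* (H) *with this $\mathcal U$, every robust optimal solution has a certificate curve;*

(iii) *assertion* (ii) *holds for $X=\mathbb R$, $Y=\{0\}$ and $C^\infty$ strongly convex functions $\phi_u$.*

*Proof.* [(i)⇒(ii)] is contained in Theorem 3.1, and [(ii)⇒(iii)] is immediate.

[(iii)⇒(i)]. Suppose that a sequence $(v_n)$ violates (F). Let $N(u)$ be the largest $n\ge0$ such that $v_1,\dots,v_n\preceq u$. This number is finite for every $u$. It is unbounded on $\mathcal U$, since it is at least $n$ at the average of $v_1,\dots,v_n$. By Lemma 2.1(ii),

$$N\big((1-s)u+sv\big)\ge\max\{N(u),N(v)\}\qquad(0<s<1).$$

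Define

$$\phi_u(x)=x^2-2^{-N(u)}(2+\arctan x).$$

Each $\phi_u$ is $C^\infty$ with $\phi_u''\ge1$. Since $2+\arctan x>0$, we have $\phi_{(1-s)u+sv}\ge\max\{\phi_u,\phi_v\}$. Hence (H) holds. Also $\sup_u\phi_u(x)=x^2$, so $0$ is a robust optimal solution.

Along a certificate curve for $0$ we would have

$$2^{-N(u_t)}=(2x_t-x_t^*)(1+x_t^2).$$

The right side is continuous in $t$ and takes values in $\{1,\frac12,\frac14,\dots\}$, so it is a positive constant. But it tends to $0$ as $t\downarrow0$. Thus no certificate curve exists, and (iii) fails. □

Our last example shows that this failure already occurs for finite mixtures of linear programs.

**Example 4.1.** Let $\mathcal U\subset\ell^1$ be the set of finitely supported probability vectors, and let $X=\mathbb R$ and $Y=\{0\}$. Let $f_n(x)=x$ for $x\ge-1/n$, and $f_n(x)=+\infty$ otherwise. Put

$$\phi_u=\sum_{n:\,u(n)>0}u(n)f_n.$$

Then $\phi_u=f_{n(u)}$, where $n(u)$ is the largest index in the support of $u$, and (H) holds. The robust counterpart minimizes $x$ over $x\ge0$, so $a=0$.

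The sequential condition (1.1) holds with $u_n$ the $n$th unit vector, $x_n=-1/n$ and $x_n^*=0$. However, a subgradient smaller than $1$ occurs only at one of the points $-1/n$. Along a certificate curve, $x_t$ would therefore be a negative constant for all small $t$, contradicting $x_t\to0$. So no certificate curve exists.
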